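# Orthogonality Is All You Need: Simulating Transformers with Orthogonal Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The known quadratic lower bounds for attention come from reductions that start at the Orthogonal Vectors problem (OV). They leave open the possibility that attention is strictly harder than the problems used to prove it hard. Gupta, Huang, Saha, Xu and Ye therefore asked whether attention is fine-grained equivalent to any well-studied problem.

We show that it is, at every inverse polynomial precision. Consider $N$ tokens, head dimension $O(\log N)$ and bounded entries. Attention with error $N^{-a}$ has exactly the same time exponent as counting the orthogonal partners of each of $N$ vectors with relative error $N^{-a}$. For $a<1/2$, attention has a truly subquadratic algorithm if and only if the OV Conjecture is false. For $a\ge1$, it is also equivalent to Gaussian kernel density estimation and to the one-dimensional nonuniform Fourier transform. For unbounded entries we prove analogous equivalences with maximum inner product and halfspace range counting.

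## 1 Introduction

An attention head compares each of $N$ queries with each of $N$ keys, which makes long contexts expensive. There is good evidence that this cost is necessary. An attention head can find an orthogonal pair among $N$ Boolean vectors, and that task needs $N^{2-o(1)}$ time under the Strong Exponential Time Hypothesis (SETH) [Wil05, KWH23, AS23, AY25].

This evidence goes in one direction only. OV has Boolean inputs and a one-bit answer, while attention takes real inputs and returns $N$ ratios of sums of exponentials. A fast algorithm for OV would remove the lower bounds, but it is not evident that it would speed up any transformer. This leads to the following question, posed in [GHS+25, Section 6]:

<center><i>Is there a classical problem that is exactly as hard as attention?</i></center>

In this paper we give a positive answer, starting from an idea of Yu and Alman [YA25]. They simulate a long attention head with an oracle for short ones. The numerator and the normalizer of a softmax are both additive over the blocks of the attention matrix, so the blocks can be handled separately. A synthetic token of known score makes the oracle reveal each block's normalizer.

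Their blocks are small because they contain few tokens. Additivity, however, holds for any partition of the matrix. We cut it into pieces that are small in another sense: the scores in a piece lie in a short interval. Each piece will be the set of orthogonal pairs of an OV instance, and an oracle that counts or detects such pairs can take the place of the small transformer. The synthetic token then gives the converse.

### 1.1 Computational Model for Comparing Problems

We use the word RAM. Algorithms may be randomized, and their whole output must be correct with probability $2/3$, which entrywise medians amplify. Each problem has a size $N$ and a constant integer parameter $c\ge1$. Input numbers are in fixed point, with at most $c\log N$ bits.

The *exponent* $\mathrm{ex}(P)$ is the infimum of all $e$ such that $P$ has an $O(N^e)$ algorithm for every $c$. It lies in $[1,2]$ for all our problems. We call $P$ *truly subquadratic* if $\mathrm{ex}(P)<2$.

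We write $P\preceq P'$ if, for all $c$ and $\delta>0$, there is a $c'$ such that $P$ with parameter $c$ can be solved in time $O(N^{1+\delta})$ plus $O(N^\delta)$ calls to $P'$, each with parameter $c'$ and size $O(N^{1+\delta})$. This implies $\mathrm{ex}(P)\le\mathrm{ex}(P')$. We write $P\equiv P'$ if both directions hold.

**The bounded regime.** Here $d\le c\log N$. Fix $a\ge0$.

- $\mathsf{Attn}[a]$: given $Q,K\in[-c,c]^{N\times d}$ and $V\in[-1,1]^{N\times d}$, compute $\mathrm{softmax}(QK^\top)V$ with entrywise error $N^{-a}/10$.
- Given at most $N$ vectors $x_i$ and at most $N$ vectors $y_j$ in $\{0,1\}^d$, call $(i,j)$ a *match* if $\langle x_i,y_j\rangle=0$. The problem $\mathsf{OV}$ asks whether there is a match. The problem $\#\mathsf{OV}[a]$ asks for the number of matches in every row $i$, with relative error $N^{-a}/10$.

After rescaling, this is the hard regime of Alman and Song [AS23]. The OV Conjecture, which follows from SETH, says that $\mathrm{ex}(\mathsf{OV})=2$. For $a\ge1$, rounding makes the counts exact, and we write $\#\mathsf{OV}$.

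**The unbounded regime.** This is attention at any temperature, as in [GHS+25]. Fix a nondecreasing function $d_0$ with $2\le d_0(N)\le N^{o(1)}$ and $d_0(N^2)\le d_0(N)^{O(1)}$, and allow $d\le d_0^c$. For example, $d_0=2$ gives all constant dimensions, and $d_0=\log N$ gives all polylogarithmic ones.

- $\mathsf{Attn}^*[a]$ is defined like $\mathsf{Attn}[a]$, but the entries of $Q,K$ are limited only by their bit length.
- Given integer vectors $x_i,y_j$, call $(i,j)$ a *match* if $\langle x_i,y_j\rangle\ge0$. Detecting a match is $\mathsf{MaxIP}$, the decision form of maximum inner product. Counting the matches in every row with relative error $N^{-a}/10$ is $\#\mathsf{HS}[a]$, offline halfspace range counting.

### 1.2 Main Results

All results about attention hold both with and without causal masking.

**Attention is equivalent to counting at the same precision.**

**Theorem 1.1** (Theorems 4.2 and 5.3). *For every $a>0$,*
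$$\mathsf{Attn}[a]\equiv\#\mathsf{OV}[a]\qquad\text{and}\qquad\mathsf{Attn}^*[a]\equiv\#\mathsf{HS}[a].$$
*The reductions are deterministic.*

In particular, attention with error $1/(10N)$ has the same exponent as attention with error $N^{-100}$.

**Below the square-root threshold, detection suffices.**

**Theorem 1.2** (Theorems 4.3 and 5.3). *For $0\le a<1/2$,*
$$\mathrm{ex}(\mathsf{OV})\le\mathrm{ex}(\mathsf{Attn}[a])\le2-\left(\tfrac12-a\right)\bigl(2-\mathrm{ex}(\mathsf{OV})\bigr).$$
*Hence $\mathsf{Attn}[a]$ is truly subquadratic if and only if the OV Conjecture is false. The same inequalities hold for $\mathsf{MaxIP}$ and $\mathsf{Attn}^*[a]$.*

Thus the OV Conjecture is the weakest assumption that gives a quadratic lower bound at these precisions. The algorithm extends to constant-depth transformers with wide heads (Corollary 4.4).

**High-precision attention is a Fourier transform.** Consider two classical numerical problems, both with additive error $N^{-c}$.

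- $\mathsf{KDE}$: given at most $N$ points $q_i$ and at most $N$ points $k_j$ in $[-c,c]^d$, with $d\le c\log N$, compute $\sum_j e^{-\|q_i-k_j\|^2}$ for all $i$.
- $\mathsf{DFT}$: given $P\le N^c$, integers $0\le X_i,Y_j<P$ and weights $v_j\in[-1,1]$ for $i,j\in[N]$, compute $\sum_jv_je^{2\pi\mathrm iX_iY_j/P}$ for all $i$.

**Theorem 1.3** (Theorem 6.1). *For every $a\ge1$, $\ \mathsf{Attn}[a]\equiv\#\mathsf{OV}\equiv\mathsf{KDE}\equiv\mathsf{DFT}$.*

**Scope.** These are unconditional reductions, and they do not by themselves give a faster algorithm. Our counting problems ask for one count per row, and we do not reduce them to a single total count. We leave open whether detection suffices for $a\ge1/2$. For $a\ge1$, Theorem 1.1 shows that this is exactly the question of whether exact counting reduces to detection. In the unbounded regime we square the dimension, so we compare classes of dimensions and not individual values of $d$.

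### 1.3 Related Work

**Complexity of attention.** Quadratic lower bounds appear in [KWH23, AS23, AY25, GHS+25]. Recent work treats many heads and layers [SXYY26] and very weak approximation guarantees [HAP+26]. All of these reduce a hard problem to attention. Gupta et al. [GHS+25] also compute attention in constant dimension by range searching. Huang and Chen [HC26] improve this to match the best known running times for maximum inner product in each fixed dimension. Their bounds are sharper than ours for an individual $d$, whereas our reductions transfer arbitrary algorithms and allow $d$ to grow.

Softmax quantities have also been estimated by sampling with inner product search [ME16] or kernel density estimation [ZHDK23]. The $\mathsf{MaxIP}$ half of Theorem 1.2 is close in spirit to these works. We know of no earlier reduction from attention to OV or to its counting version.

**Fine-grained equivalences.** Chen and Williams [CW19] built an equivalence class for OV, and Lemma A.2 is their reduction with a mask added. Dell and Lapinskas [DL18] reduced approximate counting of orthogonal pairs to detection. Bringmann et al. [BKM+21] proved OV-hardness of the nonuniform Fourier transform for algorithms with polylogarithmic dependence on $P$. Our reduction keeps $P$ polynomial in $N$ and has a converse.

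**Borrowed tools.** From [YA25] we take additive recombination, the synthetic token, tags that separate blocks, and the observation that nearly flat attention can be sampled. We also use:

- polynomial expansions of the exponential [AA22, AS23];
- Rubinstein's gap construction [Rub18];
- the reduction from listing to detection [VW10];
- nested sampling [GT01] and random hyperplanes [Cha02];
- the splitting of thresholds into equations [HP10], and the squaring of inner products [Wil18];
- the recursive splitting of the causal mask [HJK+24].

Our Fourier reduction is related to the approximate Fourier transform of [Cop94] and the low-rank correction of [RT18].

## 2 Preliminaries

### 2.1 Attention

Let $q_i,k_j$ be the rows of $Q,K$. We call $\langle q_i,k_j\rangle$ the *score* of $(i,j)$ and $w_{ij}=e^{\langle q_i,k_j\rangle}$ its *weight*. Since $d\le N^{o(1)}$, we treat one column $v\in[-1,1]^N$ of $V$ at a time. The $i$-th output is $S_i/Z_i$, where
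$$S_i=\sum_jw_{ij}v_j,\qquad Z_i=\sum_jw_{ij}.$$
Because $|S_i|\le Z_i$, for $\xi\le1/2$ we have
$$|\hat S_i-S_i|,\ |\hat Z_i-Z_i|\le\xi Z_i\quad\Longrightarrow\quad|\hat S_i/\hat Z_i-S_i/Z_i|\le4\xi.\tag{1}$$

### 2.2 Causal masking

The sums above range over the *visible* pairs. Without a mask all pairs are visible. With causal masking, $(i,j)$ is visible when $j\le i$.

**Lemma 2.1.** *The visible pairs are a disjoint union of $O(\log N)$ sets of the form $\{(i,j):f(i)=f'(j)\}$, where $f,f'$ take values in $\{0,\dots,2N\}$.*

*Proof.* Without a mask, take $f=f'=0$. With the mask, one set is the diagonal. Group the pairs with $j<i$ by the highest bit $\ell$ in which $i$ and $j$ differ. For group $\ell$, take $f'(j)=\lfloor j/2^\ell\rfloor$. Take $f(i)=\lfloor i/2^\ell\rfloor-1$ if $\lfloor i/2^\ell\rfloor$ is odd, and $f(i)=2N$ otherwise. ∎

### 2.3 Notation

Logarithms are natural, $N$ is sufficiently large, and $\tilde O$ hides factors $N^{o(1)}$. For a multi-index $\mu$, we write $x^\mu=\prod_lx_l^{\mu_l}$ and $\mu!=\prod_l\mu_l!$. The degree-$D$ Taylor polynomial $p_D$ of $e^z$ satisfies
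$$p_D(\lambda\langle x,y\rangle)=\sum_{|\mu|\le D}\frac{\lambda^{|\mu|}x^\mu}{\mu!}\,y^\mu.\tag{2}$$
Intermediate arithmetic uses $\log^2N$ bits, which makes its rounding errors negligible. The main text contains proof sketches, and the appendices contain complete proofs.

## 3 Attention splits into few small pieces

In this section we construct the partitions on which both of our simulations run.

**Definition 3.1.** Fix constants $\delta,C>0$. A *flat partition* of a head consists of at most $N^\delta$ disjoint sets $\mathcal P_t$ of visible pairs, called *pieces*, and numbers $s_{it}$, such that:

1. Each piece is given as the set of matches of an instance in the relevant regime. The instance may omit some keys.
2. In each row $i$, the visible pairs outside all pieces have total weight at most $N^{-C}Z_i$.
3. On $\mathcal P_t$ we have $|\langle q_i,k_j\rangle-s_{it}|\le\delta\log N$.

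The partition is *smooth* if it also comes with vectors $\alpha_i\in\mathbb R^m$ and $\beta_j\in[-1,1]^m$, a radius $\rho\le\delta\log N$ and a degree $D$ such that:

4. On $\mathcal P_t$ we have $\langle q_i,k_j\rangle=s_{it}+\langle\alpha_i,\beta_j\rangle$, and $\|\alpha_i\|_1\le\rho$ for all $i$.
5. There are at most $N^\delta$ monomials of degree at most $D$ in $m$ variables, and $|p_D(z)-e^z|\le N^{-C}$ for all complex $|z|\le7\rho$.

We write $J_{it}=\{j:(i,j)\in\mathcal P_t\}$ and $Z_{it}=\sum_{j\in J_{it}}w_{ij}$. The next three lemmas hold for all $\delta,C>0$, and each construction takes time $\tilde O(N^{1+\delta})$.

**Lemma 3.2.** *In the bounded regime, one can deterministically construct a smooth partition that covers all visible pairs.*

*Proof Sketch.* Round all entries to a grid of constant size, and cut the coordinates into groups of constant width. A piece fixes the rounded inner product in each group. Wide groups make the pieces few, and a fine grid makes the rounding error an inner product of short vectors. ∎

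A *row test* takes an instance and reports which rows contain a match.

**Lemma 3.3.** *In the unbounded regime, one can deterministically construct a smooth partition using $O(\log^2N)$ row tests.*

*Proof Sketch.* Write the entries in a base near $N^{\delta/4}$. A piece fixes how far the high-order digit products fall below their row maximum. The low-order products form the remainder. ∎

**Lemma 3.4.** *Suppose $d\le N^{o(1)}$ and $\|q_i\|_2^2,\|k_j\|_2^2\le c\log N$. With probability $1-1/N$, one can construct a flat partition whose pieces are OV instances of dimension $O(\log N)$.*

*Proof Sketch.* The signs of $O(\log N)$ random projections determine all angles up to a small constant. Partition the pairs according to these signs and the norm of the key. ∎

## 4 Simulating attention

### 4.1 Counting calls suffice at every precision

**Lemma 4.1.** *Suppose we have a smooth partition, a complex $\lambda$ with $|\lambda|\le7$, and an oracle that counts the matches in each row with relative error $\varepsilon$. Then $\tilde O(N^{2\delta})$ calls and $\tilde O(N^{1+2\delta})$ time suffice to compute, for all $i$ and $t$,*
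$$\sum_{j\in J_{it}}v_je^{\lambda\langle\alpha_i,\beta_j\rangle}$$
*with error at most $N^{7\delta}(\varepsilon+2N^{-C})|J_{it}|$.*

**Theorem 4.2.** *For every $a>0$, $\ \mathsf{Attn}[a]\preceq\#\mathsf{OV}[a]$ and $\mathsf{Attn}^*[a]\preceq\#\mathsf{HS}[a]$.*

*Proof Sketch.* By (2), the sum in Lemma 4.1 is close to a short combination of weighted counts, and the weights can be handled one bit at a time. The coefficients have small total magnitude, so the oracle's error grows only slightly. We add up the pieces and apply (1). ∎

### 4.2 One-bit answers suffice at moderate precision

The simulation in [YA25] makes $O((N/M)^2)$ calls to a transformer of length $M$. At moderate precision, about as many calls suffice even if each returns a single bit.

**Theorem 4.3.** *Fix $a\ge0$ and $b,\delta>0$ with $a+b+\delta<1/2$, and let $M=\lceil N^b\rceil$. With probability $1-O(1/N)$, one can solve $\mathsf{Attn}[a]$ using $\tilde O(N^\delta(N/M)^2)$ calls to $\mathsf{OV}$ of size $M$ and $\tilde O(N^{2+\delta}/M)$ further time. This also holds for the heads of Lemma 3.4, and for $\mathsf{Attn}^*[a]$ with calls to $\mathsf{MaxIP}$.*

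*Proof Sketch.* A piece is nearly flat, so about $N/M^2$ random matches per row estimate its contribution. We list these by searching the $M\times M$ blocks. There are about as many matches to list as there are blocks. ∎

A *transformer* alternates layers of attention heads with token-wise maps, which include the projections, MLPs and residual additions.

**Corollary 4.4.** *Suppose the OV Conjecture is false, and fix $0\le a<1/2$. There is $\gamma>0$ such that every transformer with the following properties can be evaluated with entrywise error $N^{-a}$ in time $O(N^{2-\gamma})$:*

- *It has $O(1)$ layers, $N^{o(1)}$ heads and embedding dimension $N^{o(1)}$.*
- *Its token-wise maps are $N^{o(1)}$-Lipschitz and computable with error $1/N$ in time $N^{o(1)}$.*
- *Its queries and keys have squared norm $O(\log N)$, and its values have norm $N^{o(1)}$.*

## 5 Attention can count

For the converse, we first open a gap between matches and non-matches.

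**Lemma 5.1.** *Fix $\delta,C>0$ and an instance in either regime. In time $\tilde O(N^{1+\delta})$ one can construct at most $N^\delta$ pairs $(Q,K)$ in the same regime, in which every score is either $0$ or at most $-C\log N$. Each match has score $0$ in exactly one of them, and each non-match in none. In the bounded regime, $Q$ and $-K$ are Boolean.*

*Proof Sketch.* For orthogonality we use Rubinstein's construction [Rub18], in which each orthogonal pair has a unique accepting codeword. For halfspaces we read the inner product from its top digits, and guess the point at which its sign is settled. ∎

The normalizers of these heads are essentially the desired counts. To read them with relative error, we use the synthetic tokens of [YA25] at many scales.

**Lemma 5.2.** *Consider at most $N$ queries and $N$ keys, with all scores at most $0$ and with unmasked normalizers $Z_i$. Let $2N\le N'\le N^2$. Using $O(\log N)$ calls to masked or unmasked attention of length $N'$ and error $\varepsilon\le1/10$, one can compute numbers $\hat Z_i$ such that:*

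- *if $Z_i\ge1$, then $|\log(\hat Z_i/Z_i)|\le8\varepsilon$;*
- *if $Z_i\le1/N$, then $\hat Z_i=0$.*

Together the two lemmas give the following.

**Theorem 5.3.** *For $a>0$, $\ \#\mathsf{OV}[a]\preceq\mathsf{Attn}[a]$ and $\#\mathsf{HS}[a]\preceq\mathsf{Attn}^*[a]$. For $a\ge0$, $\ \mathsf{OV}\preceq\mathsf{Attn}[a]$ and $\mathsf{MaxIP}\preceq\mathsf{Attn}^*[a]$.*

## 6 Equivalence with density estimation and Fourier transforms

**Theorem 6.1.** $\#\mathsf{OV}\equiv\mathsf{KDE}\equiv\mathsf{DFT}$.

*Proof Sketch.* Modulo $1$, the phase $XY/P$ is an inner product of bounded vectors of dimension $O(\log N)$. So Lemma 4.1 applies with an imaginary $\lambda$. Conversely, pack two vectors into numbers in a large constant base, one with increasing powers and one with decreasing powers. Their product is the inner product plus cross terms. Half of the cross terms are integers, and the rest are small enough to remove with (2). The case of $\mathsf{KDE}$ follows from Lemmas 4.1 and 5.1. ∎

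## A Basic Tools

**Lemma A.1.** *For all $c,C,\delta>0$ there are $\eta\in(0,\delta]$ and $D=O(\log N)$ with the following properties. There are at most $N^\delta$ monomials of degree at most $D$ in $m\le c\log N$ variables, and $|p_D(z)-e^z|\le N^{-C}$ for complex $|z|\le7\eta\log N$.*

*Proof.* Let $D=\lceil\theta\log N\rceil$. The number of monomials is $\binom{m+D}{D}\le(e(1+c/\theta))^D$. This is at most $N^\delta$ for a small constant $\theta$, since $\theta\log(e(1+c/\theta))\to0$ as $\theta\to0$. If $7e\eta<\theta$, the Taylor error is at most
$$e^{|z|}(e|z|/D)^D\le N^{7\eta}(7e\eta/\theta)^{\theta\log N}.$$
This is at most $N^{-C}$ for small $\eta$. ∎

**Lemma A.2** (after [CW19]). *Let $x_i,y_j\in\{-G,\dots,G\}^d$, with $G$ constant and $d=O(\log N)$. For every $\delta>0$, the visible pairs can be partitioned in time $\tilde O(N^{1+\delta})$ into at most $N^\delta$ sets. Each set is the set of matches of an OV instance of dimension $O(\log N)$, and $\langle x_i,y_j\rangle$ takes a single known value on it.*

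*Proof.* Pad with zeros and cut the coordinates into groups of width $g$. The inner product within a group takes at most $2gG^2+1$ values. So there are at most $(2gG^2+1)^{\lceil d/g\rceil}$ tuples $(z_1,z_2,\dots)$ of group inner products. This is at most $N^{\delta/2}$ for a large constant $g$.

We build one instance for each tuple and each pair $(f,f')$ from Lemma 2.1. Group $l$ gets one coordinate for each pattern $u\in\{-G,\dots,G\}^g$. Row $i$ has a $1$ in this coordinate if $u$ is the $l$-th group of $x_i$. Column $j$ has a $1$ if the inner product of $u$ with the $l$-th group of $y_j$ differs from $z_l$. These vectors are orthogonal exactly when the pair has the chosen tuple.

Finally, append to row $i$ the bits of $f(i)$ followed by their complements. Append to column $j$ the complements of the bits of $f'(j)$ followed by those bits. These tags are orthogonal exactly when $f(i)=f'(j)$. ∎

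**Digits.** In the unbounded regime, call a function $F(i,j)$ *simple* if it is the inner product of an integer vector computed from $i$ and one computed from $j$, with dimension $d_0^{O(1)}$ and $O(\log N)$-bit entries. The sum and the product of two simple functions are simple, by concatenation and tensoring. If $F$ is simple, then $\{F\ge0\}$ is a set of matches, and $F$ is the score matrix of a head.

Fix $\gamma>0$, and let $B\in[N^\gamma,2N^\gamma)$ be a power of two. Write each input vector as $x=\sum_{u=-r}^rB^ux^{(u)}$. Here $r$ is a constant, and $x^{(u)}$ has integer entries in $(-B,B)$. For integer $x$ we take $x^{(u)}=0$ when $u<0$. Define
$$\sigma_s(x,y)=\sum_{u+u'\ge s}B^{u+u'-s}\langle x^{(u)},y^{(u')}\rangle,\qquad W=(2r+1)dB^2.$$
For each constant $s$, the function $\sigma_s(x_i,y_j)$ is simple. Moreover,
$$\sigma_{2r+1}=0,\qquad|\sigma_s-B\sigma_{s+1}|\le W,\tag{3}$$
and $\sigma_0(x,y)=\langle x,y\rangle$ for integer vectors.

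Apart from standard concentration inequalities, the only result we use without proof is the following one on algebraic geometry codes.

**Fact A.3** ([SAK+01], as used in [Rub18]). *There are absolute constants $p_0,\kappa$ such that, for each fixed prime $p\ge p_0$ and all large $m$, the following can be constructed over $\mathbb F=\mathbb F_{p^2}$ in time $\mathrm{poly}(m)$:*

- *a linear map $E:\mathbb F^m\to\mathbb F^n$ with $n\le\kappa m$, whose first $m$ output symbols equal its input;*
- *a linear code $\mathcal C\subseteq\mathbb F^n$ of minimum distance at least $n/\kappa$ that contains every coordinatewise product $E(u)*E(u')$.*

## B Missing Proofs in Section 3

**Proof of Lemma 3.2.** Take $\eta,D$ from Lemma A.1 for $2c\log N$ variables. Let $\zeta\le\min\{1,\eta/(2c^2)\}$ be a constant power of two. Round all entries toward zero to multiples of $\zeta$, obtaining $\bar q_i,\bar k_j$. Apply Lemma A.2 to $\bar q_i/\zeta$ and $\bar k_j/\zeta$, and let $s_{it}$ be the value of $\langle\bar q_i,\bar k_j\rangle$ on the $t$-th set. This gives conditions 1 and 2.

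Define
$$\alpha_i=\bigl(c(q_i-\bar q_i),\ \zeta\bar q_i\bigr),\qquad\beta_j=\bigl(k_j/c,\ (k_j-\bar k_j)/\zeta\bigr)\in[-1,1]^{2d}.$$
Then
$$\langle\alpha_i,\beta_j\rangle=\langle q_i,k_j\rangle-\langle\bar q_i,\bar k_j\rangle,\qquad\|\alpha_i\|_1\le2c\zeta d\le\eta\log N.$$
Conditions 3–5 follow with $\rho=\eta\log N$. Note also that $|s_{it}|\le c^3\log N$, whatever the values of $\delta$ and $C$. ∎

**Proof of Lemma 3.3.** Use digits with $\gamma=\delta/4$, and write $\sigma(i,j)=\sigma_{-3}(q_i,k_j)$. Let $\alpha_i,\beta_j$ have one block for each $u'\in\{-r,\dots,r\}$, equal respectively to
$$\sum_{u\le-4-u'}B^{u+u'+1}q_i^{(u)}\qquad\text{and}\qquad k_j^{(u')}/B.$$
Then $\langle q_i,k_j\rangle=B^{-3}\sigma(i,j)+\langle\alpha_i,\beta_j\rangle$.

Each entry of $\alpha_i$ has magnitude at most $(B-1)\sum_{n\le-4}B^{n+1}=B^{-2}$. There are $m=(2r+1)d=N^{o(1)}$ entries, so $\|\alpha_i\|_1\le\rho:=1/B$. A constant degree $D$ therefore gives Taylor error $N^{-C}$, with $(m+1)^D=N^{o(1)}$ monomials.

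Next we find $\sigma_i^*$, the maximum of $\sigma(i,j)$ over visible $j$, by binary search in all rows at once. To test thresholds $\theta_i$, we run one row test for each $(f,f')$ of Lemma 2.1, on the simple function
$$\sigma(i,j)-\theta_i-\Lambda(f(i)-f'(j))^2.$$
Here $\Lambda=N^{O(1)}$ exceeds every $|\sigma(i,j)-\theta_i|$. In total this takes $O(\log^2N)$ row tests.

For each $(f,f')$ and each integer $0\le n\le B^3(C+2)\log N$, form the piece
$$\bigl\{(i,j):-(\sigma(i,j)-\sigma_i^*+n)^2-(f(i)-f'(j))^2\ge0\bigr\},$$
with $s_{it}=B^{-3}(\sigma_i^*-n)$. These $\tilde O(B^3)\le N^\delta$ pieces are disjoint and satisfy conditions 1 and 3–5.

A visible pair outside all pieces has score at most $B^{-3}\sigma_i^*-(C+2)\log N+1$. Some visible pair in the same row has score at least $B^{-3}\sigma_i^*-1$. The omitted weight is thus at most $e^2N^{-C-1}Z_i$, which gives condition 2.

When using this partition, we subtract $B^{-3}\sigma_i^*$ from the scores of row $i$ before exponentiating. This leaves the softmax unchanged and keeps all weights in the pieces within $N^{\pm O(1)}$. ∎

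**Proof of Lemma 3.4.** Let $\zeta=\delta/(5c)$ and $m=\lceil2\zeta^{-2}\log N\rceil$. Map each query and key to the vector in $\{\pm1\}^m$ of its signs against $m$ independent standard Gaussian vectors. Two nonzero vectors at angle $\phi$ disagree in each sign with probability $\phi/\pi$. By Hoeffding's inequality and a union bound, with probability $1-2N^{-2}$ the fraction of disagreements is within $\zeta$ of $\phi/\pi$ for every query–key pair.

Apply Lemma A.2 to the sign vectors with parameter $\delta/2$. On each resulting set, all angles are within $\pi\zeta$ of one known value $\phi_t$. Split each set into $O(1)$ pieces according to $\|k_j\|_2$, rounded down to a multiple $\nu_t$ of $\zeta\sqrt{c\log N}$. Put $s_{it}=\|q_i\|_2\,\nu_t\cos\phi_t$. Every score in the piece is within
$$(1+\pi)\zeta c\log N\le\delta\log N$$
of $s_{it}$. If $q_i$ or $k_j$ is zero, both the score and $s_{it}$ are zero. ∎

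## C Missing Proofs in Section 4

**Proof of Lemma 4.1.** Fix a piece $t$ and a multi-index $\mu$ with $|\mu|\le D$. Round each $v_j\beta_j^\mu\in[-1,1]$ toward zero to $\lceil C\log_2N\rceil$ binary places. For each sign and each place $l$, call the oracle on the piece, restricted to the keys whose rounded number has that sign and has a $1$ in place $l$. Add the answers with coefficients $\pm2^{-l}$.

In row $i$, the oracle's error is at most $\varepsilon$ times the sum of the magnitudes of the rounded numbers over $J_{it}$. Hence we obtain $\sum_{j\in J_{it}}v_j\beta_j^\mu$ with error at most $(\varepsilon+N^{-C})|J_{it}|$.

Now combine these sums using (2). The coefficients satisfy
$$\sum_\mu\frac{|\lambda|^{|\mu|}|\alpha_i^\mu|}{\mu!}\le e^{7\|\alpha_i\|_1}\le N^{7\delta}.$$
Replacing $p_D$ by the exponential adds at most $N^{-C}|J_{it}|$. This proves the error bound. There are at most $N^{2\delta}$ pairs $(t,\mu)$, and each needs $O(\log N)$ calls and $\tilde O(N)$ time. ∎

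**Proof of Theorem 4.2.** Fix $\delta<1/10$ and $C=a+1$. Construct a smooth partition by Lemma 3.2 or Lemma 3.3. One counting call implements a row test, since an estimate with relative error below $1$ is zero exactly when the count is zero.

Run Lemma 4.1 with $\lambda=1$, once for $v$ and once for the all-ones vector. Call the oracle with size parameter $\lceil N^{1+9\delta/a}\rceil$, so that $\varepsilon\le N^{-a-9\delta}$. Multiply the estimate for $(i,t)$ by $e^{s_{it}}$.

Condition 3 gives $e^{s_{it}}|J_{it}|\le N^\delta Z_{it}$. So the error for $(i,t)$ is at most $N^{8\delta}(\varepsilon+2N^{-C})Z_{it}$. Summing over $t$ and using condition 2, we obtain $S_i$ and $Z_i$ with error at most
$$\bigl(N^{8\delta}(\varepsilon+2N^{-C})+N^{-C}\bigr)Z_i=o(N^{-a})Z_i.$$
Now apply (1). Since $\delta$ can be arbitrarily small, this is a reduction in the sense of $\preceq$. ∎

For Theorem 4.3 we need to list matches. The argument follows [VW10].

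**Lemma C.1.** *Suppose row $i$ of an instance has $n_i$ matches. For any integer $h\ge1$, one can list $\min(h,n_i)$ matches in every row using $O((N/M)^2+Nh\log N)$ detection calls of size $M$.*

*Proof.* Call a row *active* until $h$ of its matches have been listed. Cut the matrix into blocks with at most $M$ rows and $M$ columns, and search each block depth first. At a node, ask whether its currently active rows have a match in its columns. If not, return. Otherwise, list the pair if the node is a single entry, and recurse on its four quadrants if it is not.

A row that stays active has all its matches listed, and no row gets more than $h$. Every node with a positive answer has a listed match below it, because the active rows do not change until a match is listed. So each of the $O(\log N)$ depths has at most $Nh$ positive nodes. Every call is made at a root or at a child of a positive node. ∎

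**Proof of Theorem 4.3.** Construct a flat partition with $C=1$, using Lemma C.1 for any row tests. Let $h=\lceil N/M^2\rceil$ and
$$\xi=N^\delta h^{-1/2}\log N=o(N^{-a}).$$
Let $U_0=[N]$. For $1\le l\le\lceil\log_2N\rceil$, form $U_l$ by keeping each element of $U_{l-1}$ independently with probability $1/2$.

For each piece and each $l$, apply Lemma C.1 with the keys restricted to $U_l$. For each $(i,t)$, choose the smallest $l$ with $|J_{it}\cap U_l|<h$. This set has been listed in full, so we can compute the estimate
$$2^l\sum_{j\in J_{it}\cap U_l}w_{ij}v_j.\tag{4}$$
We claim that (4) is within $\xi Z_{it}$ of $\sum_{j\in J_{it}}w_{ij}v_j$, except with probability $N^{-\omega(1)}$.

Let $n=|J_{it}|$. If $n<h$, then $l=0$ and the estimate is exact. Otherwise, let $l_1$ be the least integer with $n2^{-l_1}\le h/2$, so that $2^{l_1}<4n/h$. By the Chernoff bound, the chosen level exists and is at most $l_1$, except with probability $e^{-h/6}$.

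Fix any $l\le l_1$. Then (4) is an unbiased sum of independent terms. Flatness gives $w_{ij}\le N^{2\delta}Z_{it}/n$, so each term has magnitude at most
$$R=4N^{2\delta}Z_{it}/h.$$
The total variance is at most $RZ_{it}$. By Bernstein's inequality, a deviation larger than $\xi Z_{it}$ has probability at most
$$2\exp\left(-\frac{\xi^2Z_{it}}{3R}\right)=2\exp\left(-\frac{\log^2N}{12}\right).$$
A union bound over $l\le l_1$ proves the claim.

Take a further union bound over rows, pieces and value columns, including the all-ones column. Summing over the pieces gives $S_i$ and $Z_i$ with error $(\xi+1/N)Z_i$. By (1), the output has the required accuracy.

There are $\tilde O(N^\delta)$ uses of Lemma C.1, each with $\tilde O((N/M)^2)$ calls. Writing down a call takes time $\tilde O(M)$, and processing a listed pair takes time $N^{o(1)}$. Finally, $\log N=O(\log M)$ and $d_0(N)\le d_0(M)^{O(1)}$. So every call is a valid instance of size $M$ with a constant parameter. ∎

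**Proof of Theorem 1.2.** Answer the calls in Theorem 4.3 with an algorithm of exponent $e>\mathrm{ex}(\mathsf{OV})$, amplified to failure probability $N^{-10}$. Since $e\ge1$, the total time is $\tilde O(N^{2+\delta-b(2-e)})$. Let $b\to1/2-a$, $\delta\to0$ and $e\to\mathrm{ex}(\mathsf{OV})$. This gives the upper bound, and Theorem 5.3 gives the lower bound. The argument for $\mathsf{MaxIP}$ is identical. ∎

**Proof of Corollary 4.4.** Fix $a<a'<1/2$. Evaluate the layers in order. For each head, rescale the values to $[-1,1]$ and apply Theorem 4.3 with Lemma 3.4 and precision parameter $a'$. By the preceding calculation, the total time is $O(N^{2-\gamma})$, where $\gamma>0$ depends only on $a'$ and $\mathrm{ex}(\mathsf{OV})$.

Suppose the input to a layer has entrywise error $\tilde O(N^{-a'})$. The same then holds for its rounded queries, keys and values, so the norm bounds persist with larger constants. Each score changes by at most $\Delta=\tilde O(N^{-a'})$, and so each softmax probability changes by a factor within $e^{\pm2\Delta}$. Including the algorithm's error and the token-wise maps, the layer's output has error $\tilde O(N^{-a'})$. After $O(1)$ layers this is still below $N^{-a}$. A union bound covers the $N^{o(1)}$ heads. ∎

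## D Missing Proofs in Section 5

**Proof of Lemma 5.1, bounded regime.** Let $p\ge p_0$ be a large constant prime, let $g=p-1$, and let $m=\lceil c\log N/g\rceil$. Take $E$ and $\mathcal C$ from Fact A.3. Pad each vector $x$ with zeros and cut it into strings $x^1,\dots,x^g\in\{0,1\}^m$. Define
$$z(x,y)=\sum_{u=1}^gE(x^u)*E(y^u)\in\mathcal C.$$
For $l\le m$, the $l$-th symbol is $\sum_ux_l^uy_l^u$ modulo $p$, and this sum lies in $\{0,\dots,p-1\}$. Hence $x$ and $y$ are orthogonal exactly when the first $m$ symbols of $z(x,y)$ vanish.

We build one pair $(Q,K)$ for each $z\in\mathcal C$ whose first $m$ symbols vanish. The number of candidates to enumerate is
$$|\mathbb F|^n\le p^{2\kappa m}=O\bigl(N^{2\kappa c\log p/(p-1)}\bigr),$$
which is at most $N^\delta$ for large $p$.

For a fixed $z$, create one coordinate for each $l\in[n]$ and each $\tau\in\mathbb F^g$. The Boolean vector $x'$ has a $1$ there if $\tau=(E(x^u)_l)_u$. The Boolean vector $y'$ has a $1$ there if $\sum_u\tau_uE(y^u)_l\ne z_l$.

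Then $\langle x',y'\rangle$ is the Hamming distance between $z(x,y)$ and $z$. It is zero if these codewords are equal, and at least $n/\kappa=\Omega(\log N)$ otherwise. Repeat all coordinates a constant number of times to raise this bound to $C\log N$. The dimension is still $O(\log N)$. Set $q_i=x_i'$ and $k_j=-y_j'$. ∎

**Proof of Lemma 5.1, unbounded regime.** Use digits with $\gamma=\delta/6$. By (3), if $|\sigma_{s+1}|>W$, then $|\sigma_s|>W$ and the two numbers have the same sign. Since $\sigma_{2r+1}=0$, each pair has exactly one $s\in\{0,\dots,2r\}$ such that
$$|\sigma_{s+1}|\le W\qquad\text{and}\qquad\bigl(|\sigma_s|>W\ \text{ or }\ s=0\bigr).$$
For this $s$, we have $|\sigma_s|\le(B+1)W$, and $\sigma_s$ has the same sign as $\sigma_0=\langle x_i,y_j\rangle$.

The set of matches is therefore the disjoint union of the sets $\{\sigma_{s+1}=u,\ \sigma_s=u'\}$, taken over integer triples $(s,u,u')$ with
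$$0\le s\le2r,\qquad|u|\le W,\qquad0\le u'\le(B+1)W,\qquad\bigl(u'>W\ \text{ or }\ s=0\bigr).$$
There are $O(BW^2)=\tilde O(B^5)\le N^\delta$ triples. For each, take as score the simple function
$$-\lceil C\log N\rceil\bigl((\sigma_{s+1}-u)^2+(\sigma_s-u')^2\bigr).$$
It vanishes on the corresponding set and is at most $-C\log N$ elsewhere. ∎

**Proof of Lemma 5.2.** Put the given keys in the first positions of a sequence of length $N'$, with value $1$. Put the given queries in the last positions, and set the other queries to zero. Every remaining key is synthetic. It has value $0$ and score $l$ against each given query, where $l$ is an integer.

To arrange this in the bounded regime, append $|l|$ coordinates. They equal $1$ in the given queries, $0$ in the given keys, and $\mathrm{sign}(l)$ in the synthetic keys, which are zero elsewhere. In the unbounded regime one coordinate suffices.

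With or without the mask, query $i$ sees all the given keys and a known number $m_i\in[1,N']$ of synthetic keys. Its output is
$$o=\frac{Z_i}{Z_i+m_ie^l}.$$
Make one call for each integer $|l|\le3\log N$. For row $i$, choose any $l$ whose returned estimate $\hat o$ lies in $[1/4,3/4]$, and set
$$\hat Z_i=m_ie^l\frac{\hat o}{1-\hat o}.$$
If there is no such $l$, or if this number is below $1/4$, set $\hat Z_i=0$ instead.

For a chosen $l$, both $o$ and $\hat o$ lie in $[0.15,0.85]$. On this interval the derivative of $\log\frac{o}{1-o}$ is below $8$. So the displayed number is within a factor $e^{8\varepsilon}\le e^{0.8}$ of $Z_i$.

If $Z_i\le1/N$, we therefore output $0$. If $Z_i\ge1$, then since $Z_i\le N$, some $l$ in the range has $|\log(Z_i/m_i)-l|\le1/2$. For this $l$ we have $o\in[0.37,0.63]$, and hence $\hat o\in[1/4,3/4]$. So a choice exists, and the resulting estimate is at least $e^{-0.8}>1/4$. ∎

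**Proof of Theorem 5.3.** Fix $\delta<1$ and apply Lemma 5.1 with $C=a+3$. Let $n_{it}$ be the number of zero scores in row $i$ of the $t$-th pair $(Q,K)$. Row $i$ of the original instance has $\sum_tn_{it}$ matches. The corresponding normalizer lies in $[n_{it},\,n_{it}+N^{-a-2}]$.

Apply Lemma 5.2 with $N'=\lceil N^{1+\delta}\rceil$ and $\varepsilon=(N')^{-a}/10$. The estimate is zero exactly when $n_{it}=0$. This solves the detection problem for every $a\ge0$.

If $a>0$, each nonzero $n_{it}$ is estimated with relative error $O(\varepsilon+N^{-a-2})=o(N^{-a})$. The same relative error holds for the sum over $t$, since its terms are nonnegative. We made $\tilde O(N^\delta)$ calls of size $N'$. ∎

## E Missing Proofs in Section 6

**Proof of Theorem 6.1.** We give four reductions, writing $\mathbf e(z)=e^{2\pi\mathrm iz}$.

First observe that exact $\#\mathsf{OV}$ computes all the sums
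$$\sum_jv_je^{\lambda\langle q_i,k_j\rangle},\qquad|\lambda|\le7,\tag{5}$$
in the bounded regime, with any inverse polynomial error. Indeed, apply Lemma 3.2 and then Lemma 4.1 with $\varepsilon=0$, multiply by $e^{\lambda s_{it}}$, and sum over $t$. Since $|s_{it}|\le c^3\log N$, the error is at most $2N^{1+7c^3+7\delta-C}$, and $C$ is arbitrary.

**Step 1: $\mathsf{KDE}\preceq\#\mathsf{OV}$.** Use (5) with $\lambda=2$ and $v_j=e^{-\|k_j\|^2}$, and multiply by $e^{-\|q_i\|^2}$.

**Step 2: $\#\mathsf{OV}\preceq\mathsf{KDE}$.** By Lemma 5.1, it suffices to treat Boolean vectors of dimension $d=O(\log N)$ whose inner products are $0$ or at least $\log N$. For bits $x,y$ we have $(1-2x-2y)^2=1+8xy$. So the points $q_i=\mathbf 1-2x_i$ and $k_j=2y_j$ satisfy
$$e^d\sum_je^{-\|q_i-k_j\|^2}=\sum_je^{-8\langle x_i,y_j\rangle}.$$
The right side is within $N^{-7}$ of the count. Since $e^d=N^{O(1)}$, inverse polynomial precision determines it.

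**Step 3: $\mathsf{DFT}\preceq\#\mathsf{OV}$.** Let $q_i$ be the vector of binary digits of $X_i$, indexed from $l=0$. Let the $l$-th entry of $k_j$ be the fractional part of $2^lY_j/P$. Then
$$X_iY_j/P\equiv\langle q_i,k_j\rangle\pmod 1.$$
These vectors have dimension $O(\log N)$ and entries in $[0,1]$. Round them to a sufficient $O(\log N)$ bits, and use (5) with $\lambda=2\pi\mathrm i$.

**Step 4: $\#\mathsf{OV}\preceq\mathsf{DFT}$.** Fix $\delta>0$. Pad with zeros and cut the $d\le2c\log N$ coordinates into groups of width $g$. Choose the constant $g$ so that $(g+1)^{d/g}\le N^\delta$.

For $\tau\in\{0,\dots,g\}^{d/g}$, obtain $\theta_j\in[0,1)^d$ from $y_j$ by multiplying its $u$-th group by $\tau_u/(g+1)$. Each group inner product of $x_i$ and $y_j$ lies in $\{0,\dots,g\}$. By orthogonality of characters,
$$\mathbb E_\tau\,\mathbf e(\langle x_i,\theta_j\rangle)=\mathbf 1[\langle x_i,y_j\rangle=0].$$
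It is therefore enough to compute $\sum_j\mathbf e(\langle x_i,\theta_j\rangle)$ with error $1/4$ for each fixed $\tau$.

Take $\eta,D$ from Lemma A.1 for $2c\log N$ variables and $C=2$. Let $B\ge1+2c/\eta$ be a constant multiple of $g+1$. Define
$$P=B^{d+1},\qquad X_i=\sum_{l=1}^dx_{il}B^l,\qquad Y_j=\sum_{l=1}^d\theta_{jl}B^{d+1-l}.$$
Then $P=N^{O(1)}$, and $X_i,Y_j$ are integers in $[0,P)$. We have
$$\frac{X_iY_j}{P}=\sum_{l,l'}x_{il}\,\theta_{jl'}B^{l-l'}.$$
The terms with $l>l'$ are integers. The terms with $l=l'$ sum to $\langle x_i,\theta_j\rangle$. The remaining terms sum to $\langle x_i,r_j\rangle$, where
$$r_{jl}=\sum_{l'>l}\theta_{jl'}B^{l-l'}\in\left[0,\tfrac1{B-1}\right].$$
Consequently,
$$\mathbf e(\langle x_i,\theta_j\rangle)=\mathbf e(X_iY_j/P)\,\mathbf e(-\langle x_i,r_j\rangle),\qquad0\le\langle x_i,r_j\rangle\le\eta\log N.$$
By Lemma A.1 and (2), the desired sum is within $1/N$ of
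$$\sum_{|\mu|\le D}\frac{(-2\pi\mathrm i)^{|\mu|}x_i^\mu}{\mu!}\sum_jr_j^\mu\,\mathbf e(X_iY_j/P).$$
For each of the at most $N^\delta$ multi-indices $\mu$, the inner sums for all $i$ form one $\mathsf{DFT}$ instance with weights $r_j^\mu\in[0,1]$. The outer coefficients have magnitude at most $(2\pi)^D=N^{O(1)}$. So with a large enough constant parameter, the rounding of the weights and the errors of the calls contribute less than $1/8$ in total. Over all $\tau$ we make at most $N^{2\delta}$ calls, which completes the proof. ∎
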